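# On the Size of the Weights in Quantum Boltzmann Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum Boltzmann machine (QBM) is trained by minimizing its relative entropy to a target state. We ask how large its weights must be for this loss to be nearly minimal. We construct a classical data set of polynomial size that the fully connected two-body QBM on $n$ qubits fits with arbitrarily small loss, although the loss is $\Omega(n)$ until the weights reach $2^{2^{\Omega(n^2)}}$. For $k$-body models the threshold is $2^{2^{\Omega(n^k)}}$. A finite-range spin chain can also need doubly exponential weights to reach a small constant loss. We prove that doubly exponential weights always suffice, and that classical Boltzmann machines need only singly exponential ones. The construction also shows that the worst robustness exponent of a pure state determined by its $k$-body marginals is $2^{-\Theta(n^k)}$.

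## Introduction

Energy-based models summarize a data set by a list of interaction strengths, or weights. The size of the weights matters as much as their number. It determines the memory needed to store the model, the distance an optimizer must travel, and the effective temperature at which the model is sampled.

Quantum Boltzmann machines [1–3] replace the energy function by a Hamiltonian with non-commuting terms. Coopmans and Benedetti [4] studied QBMs without hidden units, assuming that the data and the weights fit in polynomial classical memory. They proved that stochastic gradient descent (SGD) on the relative entropy matches the target expectation values to precision $\epsilon$ with polynomially many Gibbs states. They also bounded the remaining excess loss by $2\epsilon\|\theta-\theta^{\rm opt}\|_1$, and noted that using this requires control of the norm. This suggests a basic question: for a data set of polynomial size, how large must the weights of a nearly optimal QBM be?

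In this work we show that the worst-case answer is doubly exponential. The lower bound holds for the fully connected ansatz and the classical data encoding used in [4], and it involves no model mismatch. The loss is convex and has infimum zero, yet it stays within a constant factor of its untrained value on a ball of doubly exponential radius. At some points of this plateau the gradient is doubly exponentially small.

The classical version of the question is well studied. Singh and Vishnoi [5] bounded the parameters of a maximum-entropy distribution by the distance of its moments from the boundary of the moment polytope. Straszak and Vishnoi [6] obtained bounds that hold on the boundary too, and are linear in the unary facet complexity and in $\log(1/\epsilon)$. Quantum exponential families are known to have a more complicated boundary [7]. In particular, Karuvade et al. [8] found a six-qubit state that is determined by its two-body marginals but is not the unique ground state of a two-body Hamiltonian. Yu et al. [9] recently proved that determination by marginals is always robust, with some power-law exponent $\alpha>0$. They identified families with $\alpha=1$ and $\alpha=1/2$, and proved $\alpha\ge1/4$ for the state of [8]. To our knowledge, neither the worst-case size of QBM weights nor the worst-case value of $\alpha$ has been determined before.

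The mechanism we use is repeated squaring. It is familiar in semidefinite programming from Khachiyan's example (see [10]), from Sturm's error bounds [11], and from sum-of-squares proofs with huge coefficients [12, 13]. In those examples the constraints are designed for the purpose. Here they are prescribed to be the few-body Pauli expectations, and only a short list of bit strings can be chosen. Our contribution is to realize $\Omega(n^k)$ squarings on $n$ qubits under this restriction, and to turn the result into an extensive gap in the loss.

## Methods

An *ansatz* is a set $\{H_1,\dots,H_m\}$ of non-identity Pauli strings on $n$ qubits. The QBM with weights $\theta\in\mathbb R^m$ and its loss on a target $\eta$ are

$$
\rho_\theta=\frac{e^{\sum_i\theta_iH_i}}{Z_\theta},\qquad S(\eta\|\rho_\theta)={\rm Tr}[\eta\ln\eta]-{\rm Tr}[\eta\ln\rho_\theta].
$$

We write $S(\sigma)$ for the von Neumann entropy and

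$$
\delta(\sigma)=\max_i|\langle H_i\rangle_\sigma-\langle H_i\rangle_\eta| .
$$

The gradient of the loss has entries $\langle H_i\rangle_{\rho_\theta}-\langle H_i\rangle_\eta$, so its maximum norm is $\delta(\rho_\theta)$. We call $\eta$ *determined* by the ansatz if it is the only state with $\delta=0$.

A classical data set consists of $M$ bit strings, where $s$ occurs $q(s)$ times. As in [3, 4], its target is

$$
\eta=|\psi\rangle\langle\psi|,\qquad|\psi\rangle=\sum_s\sqrt{q(s)/M}\,|s\rangle .
$$

All counts in our examples are perfect squares, so all their Pauli expectations are integer multiples of $1/M$.

Fix $k\ge2$. A *fully connected $k$-body ansatz* consists of Pauli strings acting on at most $k$ qubits. It must include all $Z$-strings on at most $k$ qubits and all $X$-strings on exactly $k$ qubits, so $m=\Theta(n^k)$. The fully connected model of [3, 4] is an example with $k=2$. The set of all Pauli strings on at most $k$ qubits is another.

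A *chain ansatz* consists of Pauli strings on at most two qubits and includes all $Z_i$, all $X_iX_{i+1}$, and all $Z_iZ_j$ with $0<|i-j|\le8$. The smallest one has finite range and $m=\Theta(n)$.

The infimum of the loss need not be attained, even classically. We therefore measure the size of approximate minimizers.

**Definition 1 (Required weight).** For a target, an ansatz and $\epsilon>0$, let

$$
W(\epsilon)=\inf\Big\{\|\theta\|_1:\ S(\eta\|\rho_\theta)\le\inf_{\theta'}S(\eta\|\rho_{\theta'})+\epsilon\Big\}.
$$

## Results

### Lower bounds

Our main result is the following.

**Theorem 1 (Doubly exponential plateau).** *Fix $k\ge2$. There is $c>0$ such that, for all large $n$, an explicit data set of ${\rm poly}(n)$ strings of length $n$ has the following property. For every fully connected $k$-body ansatz, $\inf_\theta S(\eta\|\rho_\theta)=0$, while*

$$
S(\eta\|\rho_\theta)\ \ge\ cn-2^{-2^{cn^k}}\|\theta\|_1\qquad\text{for all }\theta .
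$$

The proof occupies Supplementary Notes 2–4 and has three steps. We first build a small block of data whose probabilities can be shifted by an amount $x$ without changing any diagonal $k$-body expectation. The shift lowers one coherence by order $x^2$ and raises the others by order $x$.

We then link $\Theta(n^k)$ blocks, so that a single Pauli operator measures the gain of one block together with the deficit of the next. Nothing compensates the deficit of the first block. Exact agreement of the expectations therefore forces every shift to vanish, whereas a doubly exponentially small error permits a constant shift in the last block.

Finally, we use that shift to replace a small $k$-wise independent code by the uniform distribution. This gives a state of entropy $\Omega(n)$ with almost exactly the marginals of $\eta$.

**Corollary 1 (Training).** *In Theorem 1 let $R=2^{2^{cn^k}}$.*

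*(a) Any training method whose initial point and individual steps have $\ell_1$-norm at most $\sqrt R$ has loss at least $cn-1$ during its first $\sqrt R-1$ steps.*

*(b) Some $\theta$ has $\delta(\rho_\theta)\le n/R$ and loss at least $cn-1$.*

Part (a) covers SGD with exact or bounded noisy gradients, even with exponentially large learning rates. It also covers any pre-training that returns fixed-point weights with polynomially many bits. The convergence theorem of [4] for expectation values is unaffected. However, the remark in Supplementary Note 3 of [4], that polynomially many iterations also give a prescribed precision in relative entropy, does not hold for general data sets.

The next theorem gives the dependence on the precision and includes geometrically local models.

**Theorem 2 (Dependence on precision).** *Fix $k\ge2$. There are $c,\epsilon_0>0$ such that, for all large $n$, an explicit data set of $O(n^k)$ strings has the following property. Every fully connected $k$-body ansatz determines its target, has infimum loss zero, and satisfies*

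$$
W(\epsilon)\ge(1/\epsilon)^{2^{cn^k}}\qquad\text{for all }0<\epsilon\le\epsilon_0 .
$$

*The same holds for chain ansätze, with $n$ in place of $n^k$.*

The proof is in Supplementary Note 3. There is no conflict with the strong convexity results for local Hamiltonians discussed in [4], since those assume bounded weights.

### Upper bounds

Doubly exponential growth is the worst possible, and it does not occur in classical models.

**Theorem 3 (Sufficient weights).** *Consider any ansatz, any target whose expectations $\langle H_i\rangle_\eta$ are integer multiples of $1/M$, and $0<\epsilon\le1$. Then*

$$
W(\epsilon)\le(2M/\epsilon)^{2^{O(mn)}} .
$$

*If all $H_i$ are diagonal, then $W(\epsilon)\le(2mM)^m\big(n+\ln(4/\epsilon)\big)$.*

Supplementary Note 5 gives the proof and extends the first bound to data sets with arbitrary counts. For $m$ and $M$ polynomial in $n$, the logarithm of the required weight is thus polynomial for classical machines and can be exponential for quantum ones.

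### Robustness of determination by marginals

Following [9], the *robustness exponent* of a determined state $\eta$ is the supremum of all $\alpha$ for which some constant $C$ gives $\|\sigma-\eta\|_1\le C\delta(\sigma)^\alpha$ for all states $\sigma$.

**Theorem 4 (Worst robustness exponent).** *A pure state determined by $m$ Pauli strings has robustness exponent at least $2^{-m}$, and $W(\epsilon)=O(\epsilon^{-2^{m+1}})$ as $\epsilon\to0$. The fully connected examples of Theorem 2 have exponent at most $2^{-\Omega(n^k)}$. Hence, for fixed $k\ge2$, the smallest exponent among pure $n$-qubit states determined by their $k$-body marginals is $2^{-\Theta(n^k)}$.*

The bound $2^{-m}$ is an instance of Sturm's argument [11], which we include in Supplementary Note 5. The matching examples are the new part. Already for two-body marginals, the exponent can be far smaller than the inverse dimension of the Hilbert space.

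## Conclusions

Matching expectation values and minimizing relative entropy are very different tasks for a QBM. The first is always possible with weights of norm $n/\epsilon$ (Lemma 1). The second can require weights that are doubly exponential in the number of parameters, even when the data are classical and the tolerated error is extensive.

Our lower bounds concern the relative entropy. They do not exclude a good approximation in trace distance with smaller weights, and it would be interesting to know whether singly exponential weights always suffice in that metric. The data sets are finely tuned, so we make no claim about typical data. It also remains to treat nearest-neighbor chains, and to close the gap between $\Omega(m)$ and $O(mn)$ in the top exponent at fixed precision.

---

# Supplementary Information

## Supplementary Note 1: Preliminary facts

This note collects standard tools. We identify a bit string with the set of its ones and write $\triangle$ for symmetric difference. The operator $X_D$ flips the qubits in $D$. Two states are *$(k,\lambda)$-close* if their expectations differ by at most $\lambda$ on every Pauli string acting on at most $k$ qubits.

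### Loss and entropy

**Lemma 1.** *Let $\eta$ be pure.*

*(a) For all states $\sigma$ and all $\theta$, $S(\eta\|\rho_\theta)\ge S(\sigma)-\delta(\sigma)\|\theta\|_1$.*

*(b) For every $\lambda>0$, some $\theta$ satisfies $\|\theta\|_1\le n/\lambda$, $\delta(\rho_\theta)\le\lambda$ and $S(\eta\|\rho_\theta)\le S(\rho_\theta)$. This also holds for mixed $\eta$.*

*(c) If $\eta$ is determined, then $\inf_\theta S(\eta\|\rho_\theta)=0$.*

*Proof.* The loss equals $\ln Z_\theta-\sum_i\theta_i\langle H_i\rangle_\eta-S(\eta)$. The Gibbs variational principle gives $\ln Z_\theta\ge S(\sigma)+\sum_i\theta_i\langle H_i\rangle_\sigma$, with equality at $\sigma=\rho_\theta$. This proves (a).

For (b), let $\theta$ minimize $S(\eta\|\rho_\theta)+\lambda\|\theta\|_1$. Comparison with the origin gives $\lambda\|\theta\|_1\le n\ln2$. By optimality, the gradient $g$ of the loss satisfies $\|g\|_\infty\le\lambda$ and $\theta\cdot g=-\lambda\|\theta\|_1$. Thus the loss is $S(\rho_\theta)+\theta\cdot g-S(\eta)\le S(\rho_\theta)$.

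For (c), let $\lambda\to0$. Every limit point of these states $\rho_\theta$ has $\delta=0$ and hence equals $\eta$. Therefore $S(\rho_\theta)\to0$. ∎

### Diagonals and coherences

A function $p\ge0$ on bit strings *matches* the counts $q$ if $\sum_sp(s)g(s)=\sum_sq(s)g(s)$ for every $g$ in the span of the constants and the diagonal terms of the ansatz. For a fully connected $k$-body ansatz, this span consists of all polynomials of degree at most $k$ in the bits. If $\delta(\sigma)=0$, then the diagonal of $M\sigma$ matches $q$.

We repeatedly use the following *support rule*. If such a $g$ vanishes on the data and is nonnegative on the support of $p$, then it vanishes on the support of $p$. For example, idle qubits that are zero throughout the data are also zero on the support of $p$, so we may pad our constructions with them.

**Lemma 2.** *Suppose the data strings are connected by moves $s\mapsto s\triangle D$ with $X_D$ in the ansatz. If $\delta(\sigma)=0$ and $\sigma$ has the same diagonal as $\eta$, then $\sigma=\eta$.*

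*Proof.* By positivity, $M\sigma_{ss'}=\sqrt{q(s)q(s')}\,\langle v_s,v_{s'}\rangle$ for some unit vectors $v_s$. Equality of the expectations of $X_D$ forces $\langle v_s,v_{s\triangle D}\rangle=1$ whenever both strings occur in the data. By connectivity, all data strings have the same vector. ∎

To *dephase across* a set of strings by a factor $\kappa\in[0,1]$ means to multiply by $\kappa$ every matrix entry that has exactly one index in the set. This is a random application of a diagonal sign operator, so it preserves positivity and the diagonal.

## Supplementary Note 2: Repeated squaring with few-body expectations

We first describe the elementary block and then link copies of it.

### One cube

For $y\subseteq\{0,\dots,k\}$, set $a(\emptyset)=2$, $a(\{0\})=4$, $a(\{1,2\})=2$, and $a(y)=1$ otherwise. Define

$$
p_x(y)=a(y)^2+(-1)^{|y|}x,\qquad F_i(x)=\sum_y\sqrt{p_x(y)\,p_x(y\triangle\{i\})}.
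$$

The function $p_x$ is nonnegative exactly when $|x|\le1$. Let $K\ge1$ be an integer bounding all $|F_i''|$ on $[0,\frac12]$. It depends only on $k$.

**Lemma 3.** *We have $F_0(x)<F_0(0)$ for $0<|x|\le1$. For $0\le x\le\frac1{2K}$ and $1\le i\le k$,*

$$
F_0(x)\ge F_0(0)-\tfrac12Kx^2,\qquad F_i(x)\ge F_i(0)+\tfrac12x .
$$

*Proof.* Differentiation gives

$$
F_i'(0)=\sum_y(-1)^{|y|}\frac{a(y\triangle\{i\})}{a(y)} .
$$

Group the terms by edges $\{y,y\triangle\{i\}\}$. An edge with equal amplitudes contributes zero. For $i=0$, the edges at $\emptyset$ and $\{1,2\}$ contribute $\frac32$ and $-\frac32$, so $F_0'(0)=0$. For $i\ge1$, the edges at $\emptyset$, $\{0\}$ and $\{1,2\}$ are distinct and contribute $-\frac32$, $\frac{15}4$ and $-\frac32$, so $F_i'(0)=\frac34$.

Each term of $F_0$ has the form $\sqrt{(u+x)(v-x)}$ with $u,v\ge1$, and is strictly concave. This proves the first claim. The other two follow from Taylor's theorem. ∎

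### Linked cubes

**Definition 2 (Layout).** A layout of length $d$ consists of a set $T$ of at most $kd+1$ strings, called the trunk, and the following for each $j=1,\dots,d$:

- a string $b_j\in T$;
- sets $D_j^*,D_j^0,\dots,D_j^k$ of $k$ qubits each, disjoint from one another and from $b_j$.

We require $D_j^k=D_{j+1}^0$ for $j<d$, and that no other two of these sets are equal. The strings

$$
z_j(y)=b_j\cup D_j^*\cup\bigcup_{i\in y}D_j^i,\qquad y\subseteq\{0,\dots,k\},
$$

form the cube $Q_j$. The sets $T,Q_1,\dots,Q_d$ must be disjoint. The associated data set has $q=1$ on $T$ and $q(z_j(y))=a(y)^2$, so $M=O(d)$.

The layout is *valid* for an ansatz if the following conditions hold.

- **(L1)** Two distinct data strings at Hamming distance at most $k$ either both lie in $T$, or form a stem edge $\{b_j,z_j(\emptyset)\}$, or form a cube edge $\{z_j(y),z_j(y\triangle\{i\})\}$.
- **(L2)** The ansatz contains every $X_{D_j^0}$, and the data are connected in the sense of Lemma 2.
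- **(L3)** Every $p$ that matches $q$ vanishes outside the data, equals $q$ on $T$, and satisfies $p(z_j(y))=p_{x_j}(y)$ for some numbers $x_1,\dots,x_d$.

**Lemma 4.** *Consider a valid layout and put $d'=\lceil d/2\rceil$.*

*(a) The target $\eta$ is determined.*

*(b) For $0<t\le\frac12$, there is a real state $\sigma_t$ that is $(k,t^{2^{d'}})$-close to $\eta$ and satisfies*

$$
\|\sigma_t-\eta\|_1\ge\gamma t,\qquad M\langle z_d(\emptyset)|\sigma_t|z_d(\emptyset)\rangle=4+t/K .
$$

*Here $\gamma>0$ depends only on $k$.*

*Proof of (a).* Let $\delta(\sigma)=0$ and let $p$ be the diagonal of $M\sigma$. It has the form given in (L3). Positivity gives

$$
M\langle X_D\rangle_\sigma\le\sum_s\sqrt{p(s)p(s\triangle D)},
$$

and the corresponding relation for $\eta$ and $q$ is an equality. Take $D=D_j^0$. By (L1), the pairs that contribute are trunk pairs, edges of $Q_j$ in direction $0$, and edges of $Q_{j-1}$ in direction $k$. The trunk terms are the same for $p$ and $q$. Hence

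$$
F_0(x_1)\ge F_0(0),\qquad F_k(x_{j-1})+F_0(x_j)\ge F_k(0)+F_0(0)\quad(j\ge2).
$$

Lemma 3 gives $x_1=0$, then $x_2=0$, and so on. Thus $p=q$, and Lemma 2 gives $\sigma=\eta$.

*Proof of (b).* Put

$$
x_j=K^{-1}\,t^{\,2^{\max(d'-j,\,0)}} .
$$

Then $0<x_j\le\frac1{2K}$ and $x_{j-1}\ge Kx_j^2$. Define $p$ from these numbers as in (L3), and start from the positive matrix $\tau_{ss'}=\sqrt{p(s)p(s')}$.

For each set $D=D_j^i$, consider the sum of $\tau_{ss'}$ over ordered cube edges with $s\triangle s'=D$. If $D=D_j^0$ with $j\ge2$, this sum is $F_k(x_{j-1})+F_0(x_j)$. If $D$ belongs to only one cube, it is $F_i(x_j)$. By Lemma 3, the sum is at least its value for $M\eta$ unless $D=D_1^0$. In that case it falls short by at most $Kx_1^2/2\le t^{2^{d'}}$.

We remove the surpluses by dephasing. Among the pairs listed in (L1), the set $\{z_j(y):i\in y\}$ separates only the edges of $Q_j$ in direction $i$. The set $Q_j$ separates only its stem edge. We can therefore dephase so that every sum with $D\ne D_1^0$ takes exactly its target value, and every stem entry drops from $\sqrt{4+x_j}$ to its target value $2$. Call the resulting matrix $M\sigma_t$.

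Let $P$ be a Pauli string on at most $k$ qubits. Suppose first that $P$ is diagonal. For each $j$ it misses one of the $k+1$ disjoint sets $D_j^0,\dots,D_j^k$, so $\sum_y(-1)^{|y|}\langle z_j(y)|P|z_j(y)\rangle=0$. Its expectation is therefore unchanged. Taking $P=I$ shows that $\sigma_t$ is normalized.

Now suppose $P$ flips a nonempty set $D$. Only the pairs in (L1) contribute, and the trunk and stem entries agree with those of $M\eta$. Cube edges contribute only if $D$ is some $D_j^i$. In that case $P$ acts on $D$ alone, and each such edge joins a string that is all zeros on $D$ to one that is all ones on $D$. Their total contribution is ${\rm Re}\langle1^k|P|0^k\rangle$ times the sum considered above. This proves closeness.

Finally, $x_j=t/K$ for at least $d/2$ values of $j$, including $j=d$. Comparing diagonals gives $\|\sigma_t-\eta\|_1\ge2^kdt/(KM)$, and $M=O(d)$. ∎

## Supplementary Note 3: Two layouts and the proof of Theorem 2

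### A finite-range chain

**Lemma 5.** *For $k=2$, there is a layout of length $d$ on $8d+2$ qubits that is valid for every chain ansatz.*

*Proof.* Group adjacent qubits into pairs, called sites, and name them in order

$$
\mathsf c_1,\mathsf u_1,\mathsf h_1,\mathsf v_1,\ \dots,\ \mathsf c_d,\mathsf u_d,\mathsf h_d,\mathsf v_d,\ \mathsf c_{d+1}.
$$

The trunk consists of $b_j=\mathsf u_1\cup\dots\cup\mathsf u_j$ for $0\le j\le d$. Put $(D_j^*,D_j^0,D_j^1,D_j^2)=(\mathsf h_j,\mathsf c_j,\mathsf v_j,\mathsf c_{j+1})$.

Distinct data strings at distance at most two differ in exactly one site. Changing one site of $z_j(y)$ gives a data string only if the site is $\mathsf c_j$, $\mathsf v_j$ or $\mathsf c_{j+1}$, or if it is $\mathsf h_j$ and $y=\emptyset$. This proves (L1). Single-site changes connect the data, which gives (L2).

For (L3), apply the support rule to the squared difference of the two bits of each site. The two bits then agree, and we use the name of a site for its first bit. Next apply the rule, in order, to

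$$
\mathsf u_{j+1}(1-\mathsf u_j),\quad\mathsf h_j(1-\mathsf u_j),\quad\mathsf h_j\mathsf u_{j+1},\quad\mathsf v_j(1-\mathsf h_j),\quad\mathsf c_j(1-\mathsf h_{j-1}-\mathsf h_j),
$$

where nonexistent sites count as zero. The first three show that the occupied $\mathsf u$-sites form a prefix, and that $\mathsf h_j=1$ only if this prefix has length $j$. At most one $\mathsf h$-site is therefore occupied, so the last polynomial is nonnegative. It follows that $p$ is supported on the data.

The moments of the $\mathsf u_j$ and $\mathsf h_j$ fix $p$ on the trunk and the total mass of each cube. A product of two distinct sites among $\mathsf h_j,\mathsf c_j,\mathsf v_j,\mathsf c_{j+1}$ vanishes on all data outside $Q_j$. Thus, on $Q_j$, the difference $p-q$ is orthogonal to all polynomials of degree at most two in the three cube coordinates. It is therefore a multiple of $(-1)^{|y|}$. Every product used involves qubits at distance at most eight. ∎

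### Folding a long chain into few qubits

To fit $\Theta(n^k)$ cubes on $n$ qubits, we wind a long line of sites around $k$ rings of different lengths.

**Lemma 6.** *For fixed $k\ge2$ and large $n$, there is a layout of length $d=\Theta(n^k)$ on $n$ qubits that is valid for every fully connected $k$-body ansatz.*

*Proof.* Put $w=2k$. For $l=1,\dots,k$, let $g_l$ be the largest power of the $l$-th prime that is at most $n/(3wk)$. Set

$$
L_l=3wg_l,\qquad\Lambda={\rm lcm}(L_1,\dots,L_k)=3w\prod_lg_l,\qquad d=\Lambda/w-2 .
$$

Then $d=\Theta(n^k)$. Ring $l$ consists of qubits $(l,v)$ with $v\in\mathbb Z_{L_l}$. The remaining qubits are idle.

A *site* is an element $u\in\mathbb Z_\Lambda$, and its *cell* is the set of $k$ qubits $\{(l,u\bmod L_l)\}_l$. Distinct sites have distinct cells. A set $A$ of sites is *narrow* if any two of its elements are at cyclic distance at most $w$. Its elements then have distinct residues modulo $3w$, so their cells are disjoint. We write $\widehat A$ for the union of these cells.

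Block $j$, for $1\le j\le d$, is the interval of sites $wj,\dots,wj+w$. Its *stem sites* are $wj+1,\dots,wj+k$. Its *direction sites* are $wj$ for direction $0$, and $wj+k+i$ for directions $i=1,\dots,k$. Direction $k$ of block $j$ is thus direction $0$ of block $j+1$.

The trunk consists of the strings $\widehat A$ with $A=\{wj+1,\dots,wj+h\}$ and $0\le h<k$. The choice $h=k-1$ gives $b_j$. The set $D_j^*$ is the cell of $wj+k$, and the $D_j^i$ are the cells of the direction sites. Every data string is reached from the empty string through data strings by adding one cell at a time, so (L2) holds.

*Condition (L1).* Suppose narrow sets $A$ and $A'$ differ within some residue class modulo $3w$. If only one of them has a site in that class, then $\widehat A$ and $\widehat{A'}$ differ in $k$ qubits of the class. If both do, their cells differ on some ring, which gives at least two differing qubits. In particular, $A\mapsto\widehat A$ is injective on narrow sets.

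Let $\widehat A\in Q_j$ and let $\widehat{A'}$ be another data string. If $A'$ is not contained in block $j$, it contains none of the $k$ stem sites of that block, and the distance is at least $2k$. Otherwise the distance is $k|A\triangle A'|$. This is at most $k$ only for a cube edge or the stem edge.

*Condition (L3).* Let $p$ match $q$. We proceed in four steps.

*Step 1: every string in the support is $\widehat A$ for a narrow $A$.* The support rule excludes two ones on the same ring at cyclic distance greater than $w$. Each ring therefore has at most one 1 in each residue class modulo $3w$. Now apply the rule to the squared difference between the numbers of ones that two rings have in a given class. Each class is then either empty on all rings or occupied once on every ring. Since the $g_l$ are pairwise coprime, the Chinese remainder theorem shows that the ones of an occupied class form a cell.

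Let $u,u'$ be two of the resulting sites. For each $l$ we have $u-u'\equiv t_l\pmod{L_l}$ for some integer $|t_l|\le w$. The $t_l$ are congruent modulo $3w$, hence equal. So $u-u'\equiv t_1\pmod\Lambda$, and the set of sites is narrow.

*Step 2: for $|I|\le k$, the event $I\subseteq A$ has the same mass under $p$ and $q$.* We may assume that $I$ is nonempty and narrow. List its elements as $u_1,\dots,u_k$, with repetitions if needed. We claim that $I\subseteq A$ exactly when all $k$ qubits $(l,u_l\bmod L_l)$ lie in $\widehat A$. This suffices, since the latter event is a monomial of degree $k$.

One direction is clear. For the other, choose $u_l'\in A$ with $u_l'\equiv u_l\pmod{L_l}$. Modulo $\Lambda$, the differences $u_l'-u_1'$ and $u_l-u_1$ have representatives in $[-w,w]$. These representatives are congruent modulo $3w$, hence equal. Thus $u_l'-u_l\in\mathbb Z_\Lambda$ does not depend on $l$. It is divisible by every $L_l$, so it is zero.

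*Step 3: $p$ is supported on the data.* Let $\chi_u$ be the indicator of $u\in A$. By Step 2, the support rule applies to polynomials of degree at most $k$ in the $\chi_u$. It excludes sites outside the blocks, and pairs of sites that share no block. Hence $A$ lies in one block.

Applied to $\chi_{u+1}(1-\chi_u)$ for consecutive stem sites, the rule shows that the occupied stem sites form a prefix. For a direction site $u$, apply it to $\chi_u(1-\sum_j\chi_{wj+k})$, where $j$ runs over the blocks containing $u$. This polynomial is nonnegative because $A$ lies in one block. So a direction site is occupied only together with the full stem of a block containing it, and $\widehat A$ is a data string.

*Step 4: the masses.* The moments of the stem sites fix $p$ on the nonempty trunk strings and fix the mass of each cube. The total mass then fixes $p(\emptyset)$.

For $1\le|y|\le k$, the event $\{z_j(y'):y'\supseteq y\}$ has the form $I\subseteq A$ with $|I|\le k$. Indeed, take for $I$ the direction sites indexed by $y$, and add the site $wj+k$ if $|y|=1$. Thus, on $Q_j$, the difference $p-q$ is orthogonal to all polynomials of degree at most $k$ in the $k+1$ cube coordinates. It is therefore a multiple of $(-1)^{|y|}$. ∎

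### Proof of Theorem 2

Use the layout of Lemma 6, or that of Lemma 5 for chain ansätze. The target is determined by Lemma 4(a), so the infimum loss is zero by Lemma 1(c).

Let $\bar\sigma=(\eta+\sigma_t)/2$. Pinsker's inequality gives

$$
S(\bar\sigma)\ge\tfrac12S(\eta\|\bar\sigma)+\tfrac12S(\sigma_t\|\bar\sigma)\ge\tfrac18\|\sigma_t-\eta\|_1^2\ge\tfrac18\gamma^2t^2 .
$$

Take $\epsilon\le\epsilon_0=\min\{1/16,\gamma^4/256\}$ and $t=\epsilon^{1/4}$. Then $t\le\frac12$, $S(\bar\sigma)\ge2\epsilon$ and $\delta(\bar\sigma)\le\epsilon^{2^{d'-2}}$. By Lemma 1(a), a loss of at most $\epsilon$ requires

$$
\|\theta\|_1\ge(1/\epsilon)^{2^{d'-2}-1}.
$$

Since $d'=\Theta(n^k)$ in the fully connected case and $d'=\Theta(n)$ for the chain, the theorem follows. ∎

## Supplementary Note 4: An extensive plateau

Here we attach a second register to the layout of Lemma 6 and prove Theorem 1. Throughout, $q$, $M$ and $\eta$ refer to that layout, and $z=z_d(\emptyset)$. Recall that $q(z)=4$.

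### The data set

Let $r\ge2$. We use a standard $k$-wise independent sample space (compare [14]). Choose $\ell$ with $r^{k-1}<2^\ell\le2r^{k-1}$. Pick $r$ vectors in $\mathbb F_2^\ell$ greedily, each avoiding the at most $r^{k-1}$ sums of at most $k-1$ earlier vectors. Any $k$ or fewer of them are then linearly independent. Taking inner products with these vectors defines a linear map $\mathbb F_2^\ell\to\mathbb F_2^r$. Its image $\mathcal C$ has size $N\le(2r)^{k-1}$, and any $k$ or fewer coordinates of a uniform element of $\mathcal C$ are uniform.

The second register consists of:

- one flag qubit;
- $k-1$ address blocks of $2r$ qubits each;
- disjoint sets $U_{i,0}$ and $U_{i,1}$ of $k$ qubits each, for $i=1,\dots,r$.

This is at most $4kr$ qubits. Assign to each $u\in\mathcal C$ a distinct set $E_u$ consisting of the flag and one qubit from each address block. For $v\in\{0,1\}^r$, let $U(v,h)=\bigcup_{i\le h}U_{i,v_i}$.

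We call $(z,E_u\cup U(u,h))$, with $u\in\mathcal C$ and $0\le h\le r$, a *path string*. We call $(z,U(v,r))$, with $v\in\{0,1\}^r$, an *end string*. Along a path, an address is selected, its codeword is written letter by letter, and the address is then erased.

Put $J=M+r$, $B=10KJ$ and $G=10KJ^2$. The new data set is as follows.

| String | Count |
|---|---|
| $(s,\emptyset)$ | $B^2q(s)$ |
| path string with $h=0$ | $B^2$ |
| path string with $h\ge1$ | $1$ |
| end string with $v\in\mathcal C$ | $G^2$ |

Denote its size by $M'$ and its target by $\eta'$. The end strings carry at least half of the mass, because

$$
NG^2=NB^2J^2\ge NB^2(M+1+r)\ge B^2M+B^2N+Nr .
$$

### The target is determined

**Lemma 7.** *Every fully connected $k$-body ansatz determines $\eta'$.*

*Proof.* Let $\tau/M'$ be a state with the same ansatz expectations as $\eta'$, and let $p$ be the diagonal of $\tau$. Write $f$ for the flag bit and $e_u$ for the product of the $k-1$ address bits of $E_u$. Write $o_i$ for the sum of the first bits of $U_{i,0}$ and $U_{i,1}$. The support rule gives the following facts, in order.

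1. The bits of each $U_{i,b}$ agree, and each address block contains exactly $f$ ones. These use squares of linear functions.
2. The sets $U_{i,0}$ and $U_{i,1}$ are not both occupied. Any 1 in the second register forces the first register to equal $z$. These use quadratic polynomials.
3. Unassigned addresses do not occur, and $e_u=1$ forces every $U_{i,1-u_i}$ to be empty. These use monomials of degrees $k-1$ and $k$.
4. The polynomials $o_{i+1}(1-o_i)$ vanish, and then so does $(1-f)(o_1-o_r)$.

Hence $p$ is supported on strings $(s,\emptyset)$, path strings and end strings. The moments of $e_u$ and $e_uo_h$ fix $p$ on every path string. The moment of $(1-f)o_r$ shows that the end strings have total mass $NG^2$.

Let $\tau_0$ be the block of $\tau$ in which the second register is empty. For any operator $H$ on the first register,

$$
{\rm Tr}[\tau(H\otimes I)]={\rm Tr}[\tau_0H]+(M'-B^2M)\langle z|H|z\rangle .
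$$

The same formula holds for $M'\eta'$, with $B^2M\eta$ in place of $\tau_0$. Since $\eta$ is determined, $\tau_0=B^2M\eta$. In particular, $p(z,\emptyset)=4B^2$.

Only two pairs of strings in the support can differ by exactly $E_u$. They are the first and the last step of the path of $u$. Half of the expectation of $X_{E_u}$ therefore gives

$$
2B^2+G\le\sqrt{4B^2\cdot B^2}+\sqrt{1\cdot p(z,U(u,r))}.
$$

So each of the $N$ end strings with $v\in\mathcal C$ has mass at least $G^2$. This exhausts the mass of the end strings, and $p$ equals the new count function. The data are connected by flips of $k$ qubits, so Lemma 2 completes the proof. ∎

### A state of high entropy with almost the same marginals

**Lemma 8.** *Some state of entropy at least $\frac r2\ln2$ is $(k,2^{-2^{d'}})$-close to $\eta'$.*

*Proof.* Let $\tau_0=B^2M\sigma_{1/2}$, with $\sigma_{1/2}$ from Lemma 4, and put

$$
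\beta=\sqrt{\langle z|\tau_0|z\rangle}=B\sqrt{4+\tfrac1{2K}} .
$$

Let $|\phi\rangle$ be the sum of all path strings, each multiplied by the square root of its count. Define a linear map by

$$
V|s\rangle=|s,\emptyset\rangle\quad(s\ne z),\qquad V|z\rangle=|z,\emptyset\rangle+|\phi\rangle/\beta .
$$

The positive matrix $V\tau_0V^\dagger$ has block $\tau_0$ where the second register is empty, and block $|\phi\rangle\langle\phi|$ on the path strings. Its entry between $(z,\emptyset)$ and any $(z,E_u)$ is

$$
\beta B\ge B^2\big(2+\tfrac1{10K}\big)=2B^2+G .
$$

Dephase across the set of path strings so that these entries equal $2B^2+G$. Then add diagonal mass $NG^2$, spread uniformly over all $2^r$ end strings. The result is a real positive matrix of trace $M'$, which we call $M'\sigma'$. The end strings form a separate maximally mixed block of weight at least $\frac12$, so $S(\sigma')\ge\frac r2\ln2$.

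Let $P=P_1\otimes P_2$ be a Pauli string on at most $k$ qubits, split according to the two registers.

Suppose first that $P_2$ is diagonal. The block with empty second register contributes an error of at most $B^2M\,2^{-2^{d'}}$ before normalization. The path strings contribute no error. Neither do the end strings, because $\langle U(v,r)|P_2|U(v,r)\rangle$ depends on at most $k$ letters of $v$.

Now suppose that $P_2$ flips a nonempty set. Entries between two path strings are the same in $\sigma'$ and $\eta'$. The only other pairs of distinct second-register strings at distance at most $k$ are

$$
\{\emptyset,\,E_u\}\qquad\text{and}\qquad\{U(u,r),\,E_u\cup U(u,r)\}.
$$

These contribute only if $P$ acts on $E_u$ alone. In that case the first register equals $z$ in both strings, and both pairs enter with the same coefficient $2\,{\rm Re}\langle1^k|P|0^k\rangle$. Their entries are $2B^2$ and $G$ in $M'\eta'$, and $2B^2+G$ and $0$ in $M'\sigma'$. The expectations therefore agree. ∎

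### Proofs of Theorem 1 and Corollary 1

Take $r=\lfloor n/(8k)\rfloor$, so that the second register has at most $n/2$ qubits. Apply Lemma 6 to the remaining qubits. Then $d'=\Theta(n^k)$ and $M'=O(n^{5k-1})$.

Lemmas 7 and 1(c) show that the infimum loss is zero. Lemmas 8 and 1(a) give

$$
S(\eta'\|\rho_\theta)\ge\tfrac r2\ln2-2^{-2^{d'}}\|\theta\|_1 .
$$

This proves Theorem 1 for a sufficiently small $c>0$.

In particular, the loss is at least $cn-1$ on the ball $\|\theta\|_1\le R$. The iterates in Corollary 1(a) stay in this ball by the triangle inequality. Part (b) follows from Lemma 1(b) with $\lambda=n/R$. ∎

## Supplementary Note 5: Upper bounds

### Proof of Theorem 3

We use the following result from real algebraic geometry.

**Lemma 9 (Basu and Roy [15], asymptotic form).** *Let a polynomial in $\nu$ variables have degree at most $\Delta$, where $\Delta\ge2$, and integer coefficients of bit length at most $b$. Then every connected component of its real zero set contains a point of norm at most $2^{b\Delta^{O(\nu)}}$.*

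Put $A_\theta=\sum_i\theta_i(\langle H_i\rangle_\eta I-H_i)$ and

$$
\Phi(\theta)=\ln{\rm Tr}\,e^{-A_\theta}=S(\eta\|\rho_\theta)+S(\eta)\ge0 .
$$

Let $\lambda_1(\theta)\le\dots\le\lambda_{2^n}(\theta)$ be the eigenvalues of $A_\theta$. Choose $\theta^*$ with $\Phi(\theta^*)\le\inf\Phi+\epsilon/2$ and $\Phi(\theta^*)\le\Phi(0)=n\ln2$. Then all $\lambda_j(\theta^*)\ge-n$.

Set $\Gamma=n+\ln(4/\epsilon)$ and $\ell_j=\min\{\lambda_j(\theta^*),\Gamma\}$. If $\lambda_j(\theta)\ge\ell_j-\epsilon/4$ for all $j$, then

$$
e^{\Phi(\theta)}\le e^{\epsilon/4}\big(e^{\Phi(\theta^*)}+\epsilon/4\big)\le e^{\Phi(\theta^*)+\epsilon/2}.\tag{1}
$$

Such a $\theta$ has loss within $\epsilon$ of the infimum. It remains to find a short one.

Let $N=\lceil16/\epsilon\rceil$, and choose nonzero multiples $t_j$ of $1/N$ with $\ell_j-\epsilon/4\le t_j<\ell_j$. Consider

$$
P(\theta)=\prod_{j=1}^{2^n}\det\big[MN(A_\theta-t_jI)\big].
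$$

This polynomial has degree at most $4^n$, and $P(0)\ne0$. Its coefficients are Gaussian integers, and they are real because $A_\theta$ is Hermitian. Their absolute values sum to at most $[2^nMN(2m+\Gamma+1)]^{4^n}$. As $m\le4^n$, their bit length is at most $2^{O(n)}\log_2(2M/\epsilon)$.

The open set $\mathcal U=\{\theta:\lambda_j(\theta)>t_j\text{ for all }j\}$ contains $\theta^*$, so it meets $\{P\ne0\}$. No eigenvalue can cross a threshold $t_j$ while $P\ne0$. Hence $\mathcal U$ contains a whole connected component of $\{P\ne0\}$.

That component is the projection of a component of the zero set of $uP(\theta)-1$ in $m+1$ variables. Lemma 9 supplies a point of it with norm at most $(2M/\epsilon)^{2^{O(mn)}}$. Together with (1), this proves the first bound.

If the ansatz is diagonal, consider instead the polyhedron defined by

$$
M\langle s|A_\theta|s\rangle\ge M\min\{\langle s|A_{\theta^*}|s\rangle,\Gamma\}\qquad\text{for all }s .
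$$

It contains $\theta^*$, and all its points satisfy (1). The coefficients are integers of size at most $2M$, and the right-hand sides have size at most $M\Gamma$. A minimal face contains a point whose nonzero coordinates solve a nonsingular square subsystem. By Cramer's rule, its $\ell_1$-norm is at most $m\cdot m!\,(2M)^m\Gamma\le(2mM)^m\Gamma$. ∎

For a data set with arbitrary counts, the expectations may be irrational. Introduce a variable $\xi_s$ for each distinct data string, standing for $\sqrt{q(s)}$. Each $M\langle H_i\rangle_\eta$ is then a quadratic polynomial in the $\xi_s$ with integer coefficients. Apply Lemma 9 to

$$
(uP(\theta,\xi)-1)^2+\sum_s(\xi_s^2-q(s))^2 .
$$

The vector $\xi$ is constant on each component of the zero set, so the same argument gives $W(\epsilon)\le(2M/\epsilon)^{2^{O(n(m+M))}}$. This is still doubly exponential when $m$ and $M$ are polynomial in $n$.

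### Proof of Theorem 4

Let $\eta=|\psi\rangle\langle\psi|$ be determined. Implied constants may now depend on $\eta$ and the ansatz. For a subspace $\mathcal V$ containing $|\psi\rangle$, let $\mathcal L$ be the real span of the compressions of $H_i-\langle H_i\rangle_\eta I$ to $\mathcal V$, and put $\nu=\dim\mathcal L$. We show by induction on $\dim\mathcal V$ that all states supported on $\mathcal V$ satisfy

$$
\|\sigma-\eta\|_1=O\big(\delta(\sigma)^{2^{-\nu}}\big).
$$

The case $\dim\mathcal V=1$ is trivial. Otherwise, no positive definite operator on $\mathcal V$ is orthogonal to $\mathcal L$, since normalizing it would give a second state with $\delta=0$. By the separation theorem, $\mathcal L$ contains a nonzero positive semidefinite operator $Y$.

As ${\rm Tr}[\eta Y]=0$, the kernel $\mathcal V'\subsetneq\mathcal V$ of $Y$ contains $|\psi\rangle$. The compression of $Y$ to $\mathcal V'$ vanishes, so the span associated with $\mathcal V'$ has dimension at most $\nu-1$.

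Since ${\rm Tr}[\sigma Y]=O(\delta(\sigma))$, the weight of $\sigma$ outside $\mathcal V'$ is $O(\delta(\sigma))$. By the gentle measurement lemma, $\sigma$ is within trace distance $O(\sqrt{\delta(\sigma)})$ of a state $\sigma'$ on $\mathcal V'$. Then $\delta(\sigma')=O(\sqrt{\delta(\sigma)})$, and the induction hypothesis applied to $\sigma'$ proves the claim. Taking $\mathcal V$ to be the whole space gives the exponent $2^{-m}$.

Next take $\theta$ from Lemma 1(b). Fannes' inequality gives

$$
S(\eta\|\rho_\theta)\le S(\rho_\theta)=O\big(\|\rho_\theta-\eta\|_1^{1/2}\big)=O\big(\lambda^{2^{-m-1}}\big).
$$

Since $\|\theta\|_1\le n/\lambda$, we obtain $W(\epsilon)=O(\epsilon^{-2^{m+1}})$.

Finally, suppose the target of Lemma 6 obeys a bound with exponent $\alpha>0$. Lemma 4(b) gives $\gamma t\le Ct^{\alpha2^{d'}}$ for all small $t$. Hence $\alpha\le2^{-d'}=2^{-\Omega(n^k)}$. Knowing all $k$-body marginals is equivalent to knowing the expectations of the $\Theta(n^k)$ Pauli strings on at most $k$ qubits, which gives the last assertion of the theorem. ∎
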